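# Activity-dependent weights stretch the avalanche-size power law of a fully connected network over order $N^{1/3}$ decades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compensating coalescence extends the avalanche-size power law of a network of $N$ neurons to sizes of order $N^2$. We ask how far any such adaptation can go. For a fully connected branching network whose common weight is an arbitrary function of the current activity, we prove that the tail of the size distribution can follow the critical branching process, within a fixed relative error, up to size $\exp[\Theta(N^{1/3})]$ and no further. We determine the constant in the exponent to leading order for small errors. The limit follows from a sharp sum rule: for every choice of weights, the relaxation times with $\ln^2N\le\ln\tau\le N/\ln^3N$ satisfy $\sum\sqrt{\ln\tau}\le[1+o(1)]\,\pi\sqrt{N/8}$.

---

Neural activity propagates in avalanches whose sizes $s$ approximately follow the law $s^{-3/2}$ of a critical branching process [1,2]. In a finite network this law must end. The number of decades that it covers, and the growth of this number with the network size $N$, are commonly taken as evidence for criticality.

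The known cutoffs of fully connected models grow as powers of $N$. With static weights, several spikes can converge on one neuron. This coalescence [3] ends the power law at $s\sim N$, as in the critical SIS epidemic [4]. Cubic saturation moves the cutoff to $N^{4/3}$ [5]. Zierenberg, Wilting, Priesemann and Levina [6] let the weights depend on the current activity so that coalescence is cancelled, and they reached $s\sim N^2$. Their avalanches already recruit a finite fraction of all neurons at once, which suggests that nothing remains to be gained. On the other hand, power laws can arise away from a critical point [7,8], and mixtures of exponentials can imitate them over long ranges [9]. To our knowledge, the longest power law that adaptive weights can produce has not been determined.

In this letter, we show that this power law covers of order $N^{1/3}$ decades. First, we derive a sum rule that characterizes, to leading order, which slow relaxation times can coexist in one network. Second, we show that each further decade requires additional slow modes, so that the sum rule limits the cutoff. Third, we construct weights that reach the limit by compensating coalescence for a rescaled, virtual activity. Last, we note that $N^2$ is optimal if avalanche durations must be critical as well.

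We use the model of Ref. [6] and leave its weight function free. There are $N$ binary neurons, of which $A_t$ are active at time $t$. Each active neuron excites each neuron independently with probability $w(A_t)$, and external input excites each neuron with probability $\lambda$. Hence

$$A_{t+1}\sim\mathrm{Bin}\big(N,p(A_t)\big),\qquad p(A)=1-(1-\lambda)\,[1-w(A)]^{A}.\tag{1}$$

We call any function $p:\{0,\dots,N\}\to[0,1]$ a *rule*. Avalanches start from $A_0=1$ with $\lambda=0$, so $p(0)=0$, and have size $s=\sum_{t\ge0}A_t$. Every rule with $p(0)=0$ is realized by $w(A)=1-[1-p(A)]^{1/A}$. Its effective branching parameter is $m_{\rm eff}(A)=Np(A)/A$. The critical coalescence-compensating network has $p(A)=A/N$ for $A<N$.

We measure the range of the power law against the branching process itself. Let $F(x)=\Pr(s>x)$, and let $F_{\rm bp}(x)\sim\sqrt{2/(\pi x)}$ be the same tail for the critical branching process with Poisson offspring [2]. For a tolerance $\eta$, let $s_{\max}(N,\eta)$ be the supremum of all $X$ for which some rule satisfies

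$$\left|\frac{F(x)}{F_{\rm bp}(x)}-1\right|\le\eta\qquad\text{for all }0\le x\le X.\tag{2}$$

**Theorem 1.** *For every fixed $\eta\in(0,1)$, the lower and upper limits of $N^{-1/3}\ln s_{\max}(N,\eta)$ as $N\to\infty$ are positive and finite. With $\Lambda=\ln(1/\eta)$, both limits equal*

$$\left(\frac{9\pi^6}{32\,\Lambda^2}\right)^{1/3}\left[1+O\!\left(\frac{\ln\Lambda}{\Lambda}\right)\right]\qquad\text{as }\eta\to0.\tag{3}$$

*The lower bounds are achieved by nondecreasing rules with $\max_{1\le A\le N}|m_{\rm eff}(A)-1|\to0$.*

The limit on the cutoff comes from a limit on timescales. Let $\nu_j$ be the eigenvalues of the transition matrix of Eq. (1), counted with multiplicity, and let $\tau_j=1/|1-\nu_j|$ be the relaxation times. We call a mode *slow* if $\ln^2N\le\ln\tau_j\le N/\ln^3N$.

**Theorem 2.** *(a) There is an absolute constant $C$ such that, for all large $N$ and every rule, with or without input,*

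$$\sum_{\rm slow}\sqrt{\ln\tau_j}\;\le\;\pi\sqrt{\frac N8}\left(1+\frac{C}{\sqrt{\ln N}}\right).\tag{4}$$

*(b) Fix $\epsilon\in(0,1)$. Let $k_1,\dots,k_n\in[\ln^2N,\,N/\ln^3N]$ satisfy $\sum_j\sqrt{k_j}\le(1-\epsilon)\pi\sqrt{N/8}$. For large $N$ there is a rule whose nonzero eigenvalues are $1,\nu_1,\dots,\nu_n$, with $\ln\tau_j=[1+o(1)]k_j$ uniformly in $j$.*

The sum rule expresses that slow modes compete for room on the activity axis. In the coordinate

$$y(A)=\sqrt{2N}\,\arcsin\sqrt{A/N},\tag{5}$$

the noise has constant strength and the axis has length $\pi\sqrt{N/2}$. An interval on which $p$ is constant acts as a well, and it needs width $2\sqrt k$ to hold the activity for $e^k$ steps. This explains Eq. (4) for isolated wells. A general rule, however, is not reversible, and it can build slow modes from nested cycles of faster ones. We show that such nesting saves no room (Supplemental Material S1 and S2). The proof uses the forest description of metastable spectra [10,11] and a contraction related to Edmonds' algorithm [12]. Its new step removes the fastest remaining mode together with an interval of the corresponding width. Limits that noise places on the memory of dynamical systems were studied from a computational viewpoint in Ref. [13].

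A long power law requires many slow modes. It makes the Laplace transform of the size distribution approximate a square root, and a classical argument from rational approximation [14] bounds the range that each mode can cover. Let $\delta$ be this range in $\ln s$; for small tolerance, $\delta\approx\pi^2/\Lambda$. A cutoff $e^K$ then needs timescales of at least about $e^{K-\delta},e^{K-2\delta},\dots$, and the sum rule gives, to leading order,

$$\frac{2K^{3/2}}{3\delta}\le\pi\sqrt{\frac N8},\qquad\text{that is,}\qquad K^3\le\frac{9\pi^2\delta^2}{32}\,N.\tag{6}$$

We make this argument precise in Supplemental Material S3.

The bound is reached by compensating coalescence for a virtual activity $V(A)$. We define the rule by

$$\langle V(A_{t+1})\mid A_t\rangle=V(A_t).\tag{7}$$

The choice $V(A)=A$ is the compensation of Ref. [6]. We keep it for low activities and continue $V$ as a staircase with geometrically growing steps. Each step is a well, and the activity stays in it for about as many spikes as a branching process of population $V$ would need to reach a neighboring level (Supplemental Material S4 and S5). The analysis treats the network as a Krein string [15]. That a geometric grid approximates the square root with exponentially small error is known from the theory of optimal finite-difference grids [16]. Staircases of attractors are also familiar from neural integrators [17].

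The gain concerns sizes only. An avalanche of duration $d$ has $s\le Nd$, so $F(x)\le\Pr(d>x/N)$. If $F(x)\ge c_1x^{-1/2}$, and if the critical duration bound $\Pr(d>t)\le c_2/t$ holds at $t=x/N$, then $x\le(c_2/c_1)^2N^2$. The order found in Ref. [6] is therefore optimal when both laws are required.

Our results show that a size distribution can look critical far beyond every power of $N$, with an effective branching parameter uniformly close to one, while its large events are produced by metastable states. The rules that achieve this are finely tuned, and we do not claim that brains implement them. The statements are asymptotic in $N$, and we have not identified the exact constant at fixed $\eta$. It also remains open how the sum rule changes for an ensemble of networks whose weights respond to each other's activity.

---

# Supplemental Material

Throughout, $N$ is large, $M=\lfloor N/\ln N\rfloor$, and $C$ denotes absolute constants. The symbols $O$ and $o$ refer to $N\to\infty$. They are uniform in states and indices, but may depend on fixed parameters such as $\eta$ and $\delta$.

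## S1. Binomial noise turns activity into a length

We first collect standard estimates for $B\sim\mathrm{Bin}(N,p)$ [18,19]. Write

$$\phi_p(b)=b\ln\frac b{Np}+(N-b)\ln\frac{N-b}{N-Np},\qquad v(b)=b\Big(1-\frac bN\Big),\qquad t=|y(b)-y(Np)|,$$

and note that $y'=(2v)^{-1/2}$. The *tail beyond $b$* is the tail on the side of $b$ away from $Np$.

**(B1)** We have $e^{-\phi_p(b)}/(N+1)\le\Pr_p(B=b)\le e^{-\phi_p(b)}$. The tail beyond $b$ is at most $e^{-\phi_p(b)}$. Moreover, $\phi_p(b)\ge2(b-Np)^2/N$ and $\phi_p(b)\ge-2N\ln\cos(t/\sqrt{2N})\ge t^2/2$. These are the Pinsker and Bhattacharyya bounds.

**(B2)** Suppose $M/2\le b\le N-M/2$, $t\to\infty$ and $t=o(\sqrt M)$. Then the tail beyond $b$ is $e^{-[1+o(1)]t^2}$, and it changes by a factor $1+o(1)$ when $b$ changes by one. This is the usual moderate-deviation estimate, which applies because $|b-Np|=o(v)$. Since tails are monotone, it also determines $t$ from the size of the tail.

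The sum rule needs a version that includes the ends of the axis.

**Lemma 1.** *Let $K\ge1$ and $c_N=1+\sqrt{\ln(N+1)}$. There is an interval of length at most $\pi\sqrt{N/2}+C\sqrt K\ln N$, divided into closed cells $\mathcal C_0,\dots,\mathcal C_N$, with the following property. For every $p\in[0,1]$ it contains a point $x_p$ such that $\psi_p(x)=|x-x_p|+c_N$ satisfies $\psi_p^2\ge K$ at both endpoints, and*

$$\Pr\nolimits_p(B=b)\ge\frac{e^{-\psi_p(x)^2}}{N+1}\qquad\text{whenever }x\in\mathcal C_b\text{ and }\psi_p(x)^2<K.$$

*Proof.* For $0<p<1$ and real $b\in(0,N)$, put $a=b/N$ and $\theta=\phi_p'(b)$. Then $\phi_p(b)=N[a\theta+\ln(1-a+ae^{-\theta})]$. As a function of $\theta$, this expression and its derivative vanish at zero, and its second derivative is at least $ve^{-|\theta|}$. Hence

$$\phi_p/v\ge e^{-|\theta|}-1+|\theta|\ge\theta^2/(2+|\theta|),$$

which gives $|\theta|\le\sqrt{2\phi_p/v}+\phi_p/v$. The function $\chi_p=\sqrt{\min(K,\phi_p)}$ therefore has slope at most $(2v)^{-1/2}+\sqrt K/(2v)$. For $p\in\{0,1\}$ it is constant on $(0,N)$.

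It follows that $|\chi_p(b+1)-\chi_p(b)|\le a_b+e_b$ for all $p$, where

$$a_b=y(b+1)-y(b)\le1,\qquad e_b=\frac{\sqrt K}2\int_b^{b+1}\frac{dx}{v(x)}\qquad(1\le b\le N-2),$$

and $a_b=0$, $e_b=\sqrt K$ for $b=0$ and $b=N-1$. Here $\sum a_b\le\pi\sqrt{N/2}$ and $\sum e_b\le\sqrt K(\ln N+2)$.

Place points $\xi_0<\dots<\xi_N$ with gaps $a_b+2e_b$. Take the interval $[\xi_0-\sqrt K,\xi_N+\sqrt K]$, and let $\mathcal C_b$ consist of its points nearest to $\xi_b$. Set $x_p=\xi_{b^*}$, where $b^*$ is a mode of $B$. By (B1), $\chi_p(b^*)\le\sqrt{\ln(N+1)}$.

For $x\in\mathcal C_b$, the segment from $x_p$ to $x$ covers all gaps between $b^*$ and $b$, except for at most half of the last one. Thus $|\chi_p(b)-\chi_p(b^*)|\le|x-x_p|+1/2$. This gives $\chi_p(b)\le\psi_p(x)$, and (B1) completes the proof. ∎

## S2. Every slow mode uses up its own part of the activity axis

We begin with a geometric statement about directed graphs on a set $S$ of $n$ vertices and a sink $\dagger$. A *forest on* $U\subseteq S$ selects one outgoing edge at each vertex of $U$ without creating a cycle. For edge weights $\omega(i,l)\ge0$, the Laplacian $L$ on $S$ has off-diagonal entries $-\omega(i,l)$ and row sums $\omega(i,\dagger)$. The matrix-tree theorem [20] states that the principal minor $\det L_U$ is the sum, over all forests on $U$, of the product of their edge weights.

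**Lemma 2.** *Let an interval of length $\ell$ be covered by closed sets $T_l$, $l\in S\cup\{\dagger\}$, with both endpoints in $T_\dagger$. For $i\in S$, let $\psi_i\ge0$ be a 1-Lipschitz function on the interval with minimum at most $c$. Give the edge $i\to l\ne i$ the cost $E(i,l)=\min_{T_l}\psi_i^2$, which is infinite if $T_l$ is empty. Then there are an ordering $i_1,\dots,i_n$ of $S$ and numbers $0\le\beta_1\le\dots\le\beta_n$ such that*

$$2\sum_j\big(\sqrt{\beta_j}-c\big)\le\ell,$$

*and such that, for each $m$, the cheapest forest on $\{i_1,\dots,i_m\}$ has total cost $\beta_1+\dots+\beta_m$.*

*Proof.* Let $e\to l^*$ be a cheapest edge, with cost $\beta$, and put $a_i=E(i,e)\ge\beta$. Remove the vertex $e$, add $T_e$ to $T_{l^*}$, and replace the remaining functions by

$$\tilde\psi_i=\min\Big\{\psi_i,\ \sqrt{a_i+(\psi_e^2-\beta)_+}\Big\}.$$

These are 1-Lipschitz because $a_i\ge\beta$, and their minima are at most $c$. We have $\psi_e^2\ge\beta$ on every $T_l$ with $l\ne e$, and $\min_{T_e}\tilde\psi_i^2=a_i$. The new costs are therefore

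$$\tilde E(i,l)=\min\{E(i,l),\ E(i,e)+E(e,l)-\beta\}\ge\beta.\tag{S1}$$

Suppose that $\sqrt\beta>c$. Within distance less than $\sqrt\beta-c$ of a minimum point of $\psi_e$ we have $\psi_e^2<\beta$, so no $T_l$ with $l\ne e$ comes that close. In particular, the endpoints do not. Hence $T_e$ contains a closed interval of length $2(\sqrt\beta-c)$ on which $\psi_e^2\le\beta$. On this interval, each $\tilde\psi_i^2$ is constant and equal to $a_i$. Collapsing the interval to a point thus preserves all hypotheses and all costs, and it shortens the axis by $2(\sqrt\beta-c)$. If $\sqrt\beta\le c$, we collapse nothing.

Set $i_1=e$ and $\beta_1=\beta$, and repeat. This yields the ordering, the monotonicity and the length bound.

To identify the forest costs, use the weights $\omega=\varepsilon^{E}$ and let $\varepsilon\to0$. Gaussian elimination of $e$ from the Laplacian has pivot $d=\sum_l\omega(e,l)$. It leaves the Laplacian with weights $\omega(i,l)+\omega(i,e)\omega(e,l)/d$. No subtraction occurs, so the exponents of $\varepsilon$ follow Eq. (S1). The minor on $\{i_1,\dots,i_m\}$ is the product of the first $m$ pivots and has order $\varepsilon^{\beta_1+\dots+\beta_m}$. By the matrix-tree theorem, this exponent is the cost of the cheapest forest. ∎

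We now apply the lemma to the network.

**Proposition 3.** *Let $Q$ be the transition matrix of any rule, restricted to $\Omega=\{0,\dots,N\}$ or to $\Omega=\{1,\dots,N\}$. Let $K\ge1$, $z=e^{-K}$ and $G=[(1+z)I-Q]^{-1}$. Let $t_1\ge t_2\ge\cdots$ be either the singular values of $G$ or the moduli of its eigenvalues. Then $t_j\ge1/(4N)$, and for every $n\le|\Omega|$,*

$$\sum_{j\le n}\sqrt{\ln(4Nt_j)}\le\pi\sqrt{N/8}+C\big(\sqrt K\ln N+n\sqrt{\ln N}\big).\tag{S2}$$

*Proof.* The first claim follows from $\|G^{-1}\|_2\le3\sqrt{N+1}$.

Consider the chain that survives each step with probability $1/(1+z)$ and dies on leaving $\Omega$. For $S\subseteq\Omega$, let $H(b,l)$ be the probability that, starting from $b$, its first visit to $S$ is at $l$. A visit at time zero counts. Let $H(b,\dagger)$ be the remaining probability, which is one for $b\notin\Omega$. The Markov property gives $G_{\Omega,S}=HG_S$. Multiplying by $G^{-1}$ shows that $L=(G_S)^{-1}$ is the Laplacian with weights

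$$\omega(i,l)=\sum_b\Pr\nolimits_{p(i)}(B=b)\,H(b,l)+z\,\mathbf 1_{l=\dagger}.$$

In particular, all principal minors of $G$ are positive.

Let $\Delta_j$ be the largest principal minor of order $j$, with $\Delta_0=1$. The rows of $H$ have sum at most one, so the minors of $H$ have modulus at most one. Every minor of $G$ of order $j$ is thus at most $\Delta_j$ in modulus. Now the trace of the exterior power $\wedge^jG$ is at least $\Delta_j$, while its spectral radius and norm are the products of the $j$ largest eigenvalue moduli and singular values. Therefore

$$\binom{|\Omega|}{j}^{-1}\Delta_j\le t_1\cdots t_j\le\binom{|\Omega|}{j}\Delta_j.\tag{S3}$$

Choose $S$ of size $n$ with $\det G_S=\Delta_n$. Assign each cell $\mathcal C_b$ of Lemma 1 to a vertex $l\in S\cup\{\dagger\}$ with $H(b,l)\ge1/(N+2)$. Let $T_l$ be the union of the cells assigned to $l$, add the endpoints to $T_\dagger$, and apply Lemma 2 with $\psi_i=\psi_{p(i)}$.

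By Lemma 1, an edge of cost $E<K$ has weight at least $e^{-E}/(N+2)^2$. An edge of cost $E\ge K$ can be redirected to $\dagger$, which creates no cycle and gives weight at least $z\ge e^{-E}$. For $U=\{i_1,\dots,i_m\}$, the matrix-tree theorem and Jacobi's identity for complementary minors then give

$$\frac{\Delta_{n-m}}{\Delta_n}\ge\frac{\det G_{S\setminus U}}{\det G_S}=\det L_U\ge\frac{e^{-\beta_1-\dots-\beta_m}}{(N+2)^{2m}}.$$

Put $q_j=\ln(4Nt_{n+1-j})$ and $\beta_j'=\beta_j+\ln N$. With Eq. (S3), we obtain $\sum_{j\le m}(q_j-\beta_j')\le Cn\ln N$ for every $m\le n$. The numbers $1/\sqrt{\beta_j'}$ are nonincreasing, so concavity and summation by parts yield

$$\sum_j\sqrt{q_j}\le\sum_j\sqrt{\beta_j'}+\sum_j\frac{q_j-\beta_j'}{2\sqrt{\beta_j'}}\le\sum_j\sqrt{\beta_j}+Cn\sqrt{\ln N}.$$

The length bounds in Lemmas 1 and 2 now give Eq. (S2). ∎

*Proof of Theorem 2(a).* Take $K=N/\ln^3N$ and $\Omega=\{0,\dots,N\}$. A slow mode gives an eigenvalue of $G$ of modulus $1/|1+z-\nu_j|\ge\tau_j/2$. Suppose there are $n$ slow modes, and call the sum in Eq. (4) $\Sigma$. Then $n\le\Sigma/\ln N$, and Eq. (S2) gives

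$$\Sigma\le\pi\sqrt{N/8}+C(\sqrt N+\Sigma)/\sqrt{\ln N}.$$

Rearranging proves the claim. ∎

*Proof of Theorem 2(b).* Place adjacent intervals of half-length $(1+\epsilon)\sqrt{k_j}$ in the middle of the $y$ axis. They fill at most a fraction $1-\epsilon^2$ of it. Let $y(Np_j)$ be their centers. Set $p(A)=p_j$ if $|y(A)-y(Np_j)|\le\sqrt{k_j}$, and set $p(A)=0$ for all other $A$.

The nonzero eigenvalues are those of the chain lumped into these $n$ wells and one absorbing class. By (B2), well $j$ is left with probability $d_j=e^{-[1+o(1)]k_j}$. A jump from it into any other well has probability at most $e^{-(1+\epsilon)k_j}\le d_j/N^2$. By Gershgorin's theorem, each connected union of $m$ discs with centers $d_j$ and radii $d_j/N^2$ contains $m$ of the numbers $1-\nu_j$. Since $n\le N$, these can be ordered so that $|1-\nu_j|=d_j[1+O(1/N)]$. ∎

## S3. A long power law requires many slow modes

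We prove the upper bounds of Theorem 1. Fix $\eta$, an angle $\alpha\in[0,\pi/2)$ and a number $\eta'$ with $\eta/\sqrt{\cos\alpha}<\eta'<1$. Put

$$\Lambda'=\ln(1/\eta'),\qquad\delta=2\pi(\pi-\alpha)/\Lambda'.$$

Suppose that, for infinitely many $N$, some rule satisfies Eq. (2) with $X=e^K$, where $K=\kappa N^{1/3}$ and $\kappa>0$ is fixed. We show that $\kappa^3\le9\pi^2\delta^2/32$.

First, the Laplace transform is close to a square root. Define

$$\mathcal L(u)=1-\langle e^{-us}\rangle=u\int_0^\infty e^{-ux}F(x)\,dx,$$

and consider $|\arg u|\le\alpha$ with $Ne^{-K}\le|u|\le N^{-3}$. The part of the integral with $x>X$ contributes $O(e^{-N\cos\alpha})=o(|u|^{1/2})$. Equation (2) and $F_{\rm bp}(x)\sim\sqrt{2/(\pi x)}$ thus give

$$\big|\mathcal L(u)-\sqrt{2u}\big|\le\Big[\frac\eta{\sqrt{\cos\alpha}}+o(1)\Big]\,|2u|^{1/2}.\tag{S4}$$

Second, $\mathcal L$ is close to a rational function whose degree counts the slow modes. Take $\Omega=\{1,\dots,N\}$, with $Q$, $z$ and $G$ as in Proposition 3, and let $t_j$ be the singular values of $G$. Put $\mathcal A=\mathrm{diag}(1,\dots,N)$ and $W=I-Q+u\mathcal A$. Let $\mathbf v$ have the entries $1-\langle e^{-us}\mid A_0=A\rangle$. Conditioning on the first step gives $(e^{u\mathcal A}-Q)\mathbf v=(e^{u\mathcal A}-I)\mathbf 1$, or

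$$W\mathbf v=u\mathcal A\mathbf 1+(e^{u\mathcal A}-I-u\mathcal A)(\mathbf 1-\mathbf v).\tag{S5}$$

For real $u>0$, the matrix $W^{-1}$ is nonnegative and the right side is at least $u\mathbf 1$, so $W^{-1}\mathbf 1\le\mathbf v/u$. For complex $u$, the Neumann series gives $|W(u)^{-1}|\le W(\mathrm{Re}\,u)^{-1}$ entrywise. In the row-sum norm we therefore have $\|W^{-1}\|=O(1/|u|)$. The first row of $W^{-1}$ has norm at most $\mathcal L(|u|)/\mathrm{Re}\,u=O(|u|^{-1/2})$.

Put $\Gamma=u\mathcal A-zI$ and $J=GW=I+G\Gamma$. Then $\|\Gamma\|\le2N|u|$ and $J^{-1}=I-W^{-1}\Gamma$. With $\mathbf e$ the first unit row vector, the bounds above and Eq. (S5) give

$$\|J^{-1}\|=O(N),\qquad\|\mathbf eJ^{-1}-\mathbf e\|=O(N|u|^{1/2}),\qquad\mathcal L(u)=1-\mathbf eJ^{-1}\mathbf 1+O(|u|^{1/2}/N).$$

Truncate the singular value decomposition of $G$ after $j-1$ terms, and move the first row of the remainder into the truncated part. This gives $G=G'+R$ with $\operatorname{rank}G'\le j$, $\mathbf eR=0$ and $\|R\|\le\sqrt N\,t_j$.

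Now restrict to $Ne^{-K}\le|u|\le N^{-5}/t_j$, which lies within the earlier range. There $\|R\Gamma\|\le2N^{-7/2}$, so $J'=I+G'\Gamma$ has an inverse of norm $O(N)$. Because $\mathbf eR=0$,

$$\mathbf e(J'^{-1}-J^{-1})\mathbf 1=(\mathbf eJ^{-1}-\mathbf e)R\Gamma J'^{-1}\mathbf 1=O(N^{-3/2}|u|^{1/2}).$$

The coefficient of $u$ in $J'$ has rank at most $j$, so all minors of $J'$ have degree at most $j$ in $u$. Hence $\mathcal R(u)=1-\mathbf eJ'^{-1}\mathbf 1$ is a rational function of degree at most $j$. By Eq. (S4), it satisfies $|\mathcal R(u)/\sqrt{2u}-1|\le\eta'$ on this part of the sector.

Third, such an approximation cannot hold over a long range. We use the length–area argument for Zolotarev's problem [14]. The function

$$Z(\xi)=\frac{\mathcal R(\xi^2/2)-\xi}{\mathcal R(\xi^2/2)+\xi}$$

has degree at most $2j+1$ and satisfies $Z(-\xi)=1/Z(\xi)$. Let $D=K-\ln t_j-6\ln N$ be the length of the range of $\ln|u|$, and suppose that $D>0$. On an annulus of logarithmic width $D/2$, we have $\ln|Z|\le-\Lambda'$ for $|\arg\xi|\le\alpha/2$, and $\ln|Z|\ge\Lambda'$ in the opposite sector.

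Truncate $\ln|Z|$ to $[-\Lambda',\Lambda']$. The Dirichlet integral of the truncated function is the area that $\ln Z$ covers, with multiplicity, on a cylinder of area $4\pi\Lambda'$. It is therefore at most $4\pi\Lambda'(2j+1)$. On each circle of the annulus, the function changes by $2\Lambda'$ along two arcs of angle $\pi-\alpha$. By the Cauchy–Schwarz inequality, the integral is at least $4\Lambda'^2D/(\pi-\alpha)$. Thus $D\le\delta(j+1/2)$, which is trivial if $D\le0$. In either case,

$$\ln t_j\ge K-\delta j-O(\ln N).$$

Last, we insert this bound into Eq. (S2) with $n=\lfloor K/\delta\rfloor$. All error terms are $o(\sqrt N)$, and we obtain $2K^{3/2}/(3\delta)\le[1+o(1)]\pi\sqrt{N/8}$. This is the claimed bound on $\kappa$.

The choice $\alpha=0$ shows that the upper limit in Theorem 1 is finite for every $\eta<1$. For small $\eta$, take $\cos\alpha=1/\Lambda$ and $\eta'=2\eta\sqrt\Lambda$. Then $\delta=(\pi^2/\Lambda)[1+O(\ln\Lambda/\Lambda)]$, which proves the upper bound in Eq. (3).

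## S4. Compensating a virtual activity creates a staircase of wells

We now construct the rules for the lower bounds. Fix a small $\delta>0$, and put $r=e^{\delta/2}$ and $\sigma=\lfloor N^{3/4}\rfloor$. For $j\in\mathbb Z$, define levels, gaps and masses by

$$V_j=M+\sigma r^j,\qquad\ell_j=V_{j+1}-V_j,\qquad\mu_j=\sqrt{\ell_{j-1}\ell_j}.$$

For $j\ge1$, put $k_j=\frac12\ln N+j\delta$ and $\varepsilon_j=e^{-k_j/3}$. Then $\sum_j\varepsilon_j=o(1)$.

The walls $b_j$ of the wells are chosen recursively, starting from $b_0=V_0=M+\sigma$. Given $b_{j-1}<N-M$, put $\gamma_j=b_{j-1}/(2\mu_j)$ and

$$\rho_j^-(p)=\frac{\ell_{j-1}}{\gamma_j}\Pr\nolimits_p(B\le b_{j-1}),\qquad\rho_j^+(p)=\frac{\ell_j}{\gamma_j}\Pr\nolimits_p(B>b_j).$$

Choose $\tilde p_j$ with $\rho_j^-(\tilde p_j)=1$, and let $b_j$ be the smallest integer with $\rho_j^+(\tilde p_j)\le1$. Both $\gamma_j/\ell_{j-1}$ and $\gamma_j/\ell_j$ equal $e^{-[1+o(1)]k_j}$. As long as $k_j\le\sqrt N$, (B2) therefore gives

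$$\rho_j^+(\tilde p_j)=1+o(1),\qquad y(b_j)-y(b_{j-1})=[2+o(1)]\sqrt{k_j}.\tag{S6}$$

Stop at the first $n$ with $b_{n-1}\ge N-M$, and set $b_n=N$. The widths in Eq. (S6) must add up to $[1+o(1)]\pi\sqrt{N/2}$. The recursion thus ends well before $k_j$ reaches $\sqrt N$, with

$$n\delta=[1+o(1)]\Big(\frac{9\pi^2\delta^2N}{32}\Big)^{1/3}.\tag{S7}$$

The virtual activity is $V(A)=A$ for $A\le b_0$, and $V(A)=V_j$ on the well $I_j=(b_{j-1},b_j]$. For $j<n$ we have $b_j-b_0=O(j\sqrt{Nk_j})$, which is less than $\sigma(r^j-1)$. Also $V_n\ge N$. Hence $V(A)\ge A$ for all $A$.

The expectation $\langle V(B)\rangle_p$ increases strictly from $0$ to $V_n$ as $p$ goes from $0$ to $1$. Equation (7) therefore defines a unique rule. This rule is nondecreasing, is constant on each well, and equals one on $I_n$. It makes $V(A_t)$ a martingale.

We describe one step of this martingale by the kernel

$$g_A(x)=\big\langle(V(B)-x)_+\big\rangle_{p(A)}-(V(A)-x)_+.$$

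For $x\le V(A)$ it equals $\langle(x-V(B))_+\rangle_{p(A)}$. It is nonnegative, increases up to $x=V(A)$, and decreases afterwards. For every convex $f$,

$$\langle f(V(B))\rangle_{p(A)}-f(V(A))=\int g_A\,df'.\tag{S8}$$

**Lemma 4.** *(a) For $A\in I_j$ with $1\le j<n$, we have $Np(A)=[1+o(1)]A$ and*

$$g_A(V_j)=[1+o(1)]\frac A{2\mu_j},\qquad g_A(x)\le\varepsilon_j\,g_A(V_j)\quad\text{for }x\notin(V_{j-1},V_{j+1}).$$

*(b) For $A\le b_0$, we have $p(A)\le A/N$. For $1\le A\le M$, we have $Np(A)=A-O(e^{-\sqrt N})$ and*

$$\int_{A-\sigma}^{A+\sigma}g_A\,dx=[1+o(1)]\frac A2,\qquad g_A(x)\le e^{-\sqrt N}\quad\text{for }|x-A|\ge\sigma.$$

*Proof.* (a) Call $p$ admissible if both $\rho_j^\pm(p)$ lie in $[1/2,2]$. By (B2), $Np$ then lies in $I_j$, at $y$-distance $[1+o(1)]\sqrt{k_j}$ from both walls. We claim that the overshoots

$$O^+=\langle(V(B)-V_{j+1})_+\rangle_p,\qquad O^-=\langle(V_{j-1}-V(B))_+\rangle_p$$

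are $o(\varepsilon_j\gamma_j)$. Note that $\gamma_j\ge\ell_je^{-2k_j}$.

For $i\ge1$ and $j+i<n$, the wall $b_{j+i}$ is at distance at least $[1-o(1)](2i+1)\sqrt{k_j}$. By (B1), it is crossed with probability at most $e^{-4ik_j}$. Hence

$$O^+=\sum_{i\ge1}\ell_{j+i}\Pr\nolimits_p(B>b_{j+i})=O(\ell_je^{-4k_j}).$$

For $j\ge2$, the same argument gives $O^-\le V_{j-1}e^{-4k_j}\le\ell_je^{-3k_j}$. For $j=1$, (B1) gives

$$O^-\le\sqrt N\ln N\,\Pr\nolimits_p(B\le b_0)+Ne^{-2\ln^2N}=O(\gamma_1N^{-1/4}\ln N),$$

while $\varepsilon_1$ is of order $N^{-1/6}$. This proves the claim.

For admissible $p$, it follows that

$$\langle V(B)\rangle_p-V_j=\gamma_j\big[\rho_j^+(p)-\rho_j^-(p)+o(1)\big].$$

Here $\rho_j^+$ increases with $p$, $\rho_j^-$ decreases with $p$, and both are $1+o(1)$ at $\tilde p_j$. The zero $p(A)$ of the left side is therefore admissible and has $\rho_j^\pm=1+o(1)$. Thus $g_A(V_j)=[1+o(1)]\gamma_j$ and $g_A(V_{j\pm1})=O^\pm$. The wells have width $O(N^{2/3})=o(M)$, so $A$, $Np(A)$ and $b_{j-1}$ agree up to a factor $1+o(1)$.

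(b) The first statement follows from $V(B)\ge B$. For $A\le M$, (B1) gives $\Pr(B>A+\sigma)\le e^{-2\sigma^2/N}$, whereas $V_n=e^{O(N^{1/3})}$. Replacing $V(B)$ by $B$ therefore changes the first two moments by $O(e^{-\sqrt N})$. This gives the estimate for $Np(A)$ and

$$\int g_A\,dx=\tfrac12\langle(V(B)-A)^2\rangle=[1+o(1)]A/2.$$

The same tail bound, applied on both sides, gives $g_A(x)\le e^{-\sqrt N}$ for $|x-A|\ge\sigma$. Since $g_A$ vanishes outside $[0,V_n]$, these $x$ contribute only $o(1)$ to the integral. ∎

Lemma 4 shows that $m_{\rm eff}(A)\to1$ uniformly for $A\le M$ and in the wells $I_1,\dots,I_{n-1}$. For $M<A\le b_0$ the same follows from $p(M)\le p(A)\le A/N$. On $I_n$ it follows from $A\ge N-M$.

## S5. The staircase reproduces the size distribution of the branching process

We compare the network with an exactly solvable string. Let $\mu$ be Lebesgue measure on $[0,M]$ plus the atoms $\mu_j$ at $V_j$, for all $j\in\mathbb Z$. For $u>0$ we construct a positive, convex, decreasing function $f$ with

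$$df'=2uf\,d\mu,\qquad f(0)=1,\qquad f(\infty)=0,$$

and we put $Y(u)=-f'(0)=\int df'$.

Beyond $M$, the function is piecewise linear. Its values $f_j=f(V_j)$ must satisfy

$$f_{j+1}-(1+r)f_j+rf_{j-1}=\zeta r^{2j}f_j,\qquad\zeta=2u\sigma^2(r-1)^2r^{-1/2}.$$

For $\hat f(\xi)=\sum_jf_j\xi^j$, this reads $r\xi(1-1/\xi)(1-1/(r\xi))\hat f(\xi)=\zeta\hat f(r^2\xi)$. Up to normalization, a solution on $|\xi|>1$ is

$$\hat f(\xi)=\frac{\vartheta(\xi/\zeta)}{\prod_{i\ge0}(1-r^{-i}/\xi)},\qquad\vartheta(\xi)=\sum_{j\in\mathbb Z}r^{-j^2}\xi^j,$$

because $\vartheta(r^2\xi)=r\xi\,\vartheta(\xi)$. Its coefficients are positive and tend to zero as $j\to+\infty$. The poles at $\xi=1$ and $\xi=1/r$ give

$$f_j\propto\vartheta(1/\zeta)-\frac{\vartheta(1/(r\zeta))}{r-1}\,r^j+o(r^j)\qquad(j\to-\infty).$$

We use $\vartheta(1/\xi)=\vartheta(\xi)$ and the Poisson summation formula

$$\vartheta(e^{a})=\sqrt{2\pi/\delta}\;e^{a^2/(2\delta)}\,\Theta(a),\qquad\Theta(a)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2/\delta+2\pi ika/\delta}.$$

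They yield

$$\Psi:=-\frac{f'(M)}{f(M)}=\frac{\vartheta(r\zeta)}{\sigma(r-1)\vartheta(\zeta)}=\sqrt{2u}\;\frac{\Theta(\ln\zeta+\delta/2)}{\Theta(\ln\zeta)}.$$

Continuing $f$ through $[0,M]$, where $f''=2uf$, we find

$$Y(u)=\sqrt{2u}\;\frac{1+\varrho\,e^{-2M\sqrt{2u}}}{1-\varrho\,e^{-2M\sqrt{2u}}},\qquad\varrho=\frac{\Psi-\sqrt{2u}}{\Psi+\sqrt{2u}}.\tag{S9}$$

For small $\delta$ and $|\mathrm{Im}\,a|\le\pi/2+2\delta$, we have $|\Theta(a)-1|\le Ce^{-\pi^2/\delta}$. Hence $Y$ extends analytically to the sector $|\arg u|<\pi/2+2\delta$, and there

$$\big|Y(u)/\sqrt{2u}-1\big|\le Ce^{-\pi^2/\delta}.\tag{S10}$$

The next lemma transfers this estimate to the network.

**Lemma 5.** *Along every sequence of real $u=u_N>0$ with $u\to0$ and $uV_n^2\to\infty$, the staircase satisfies $\mathcal L(u)=[1+o(1)]Y(u)$.*

*Proof.* Write $s_t=A_0+\dots+A_{t-1}$. By passing to subsequences, we may assume that $uM^2$ either diverges or stays bounded.

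Suppose first that $uM^2\to\infty$. Then $Y\sim\sqrt{2u}$ by Eq. (S9). Let $\theta=(1\pm\epsilon)\sqrt{2u}$ with small fixed $\epsilon>0$. For $1\le A\le M$, Lemma 4(b) gives

$$\ln\langle e^{-\theta B}\rangle=N\ln[1-p(A)(1-e^{-\theta})]=-\theta A+[\tfrac12+o(1)]\theta^2A.$$

Until the activity leaves $[1,M]$, the process $e^{-\theta A_t-us_t}$ is thus a submartingale for the upper sign and a supermartingale for the lower sign. Because $V(A_t)$ is a martingale, the activity leaves upwards with probability at most $1/M=o(\sqrt u)$. Optional stopping and $\epsilon\to0$ give $\mathcal L\sim\sqrt{2u}$.

Now suppose that $u=O(M^{-2})$. Let $T$ be the first time at which $V(A_t)$ equals $0$ or $V_n$. Its mean is finite, since $p<1$ outside $I_n$. The level $V_n$ is reached with probability $1/V_n=o(\sqrt u)$. Summing the expected increments of $(V(A_t)-x)_+$ gives the occupation bound

$$\Big\langle\sum_{t<T}g_{A_t}(x)\Big\rangle\le\langle V(A_T)\rangle=1\qquad(x\ge0).\tag{S11}$$

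By Eq. (S8), the process $e^{-us_t}f(V(A_t))$ has conditional increments $e^{-us_{t+1}}\mathcal E(A_t)$, where

$$\mathcal E(A)=\int g_A\,df'-(e^{uA}-1)f(V(A)).$$

The process starts at $f(1)=1-Y+O(u)$, and its mean at time $T$ is $1-\mathcal L+O(1/V_n)$. By Eq. (S10), $Y$ is of order $\sqrt u$. It therefore suffices to show that $\langle\sum_{t<T}|\mathcal E(A_t)|\rangle=o(\sqrt u)$. We treat three ranges of $A$.

*Wells.* Let $A\in I_j$ with $j<n$. In $(V_{j-1},V_{j+1})$, the measure $df'$ consists of the single atom $m_j=2u\mu_jf(V_j)$. Lemma 4(a) and $uN\to0$ give

$$|\mathcal E(A)|\le g_A(V_j)\,[o(1)\,m_j+\varepsilon_jY].$$

By Eq. (S11), the wells contribute at most $o(1)\sum_jm_j+Y\sum_j\varepsilon_j=o(Y)$.

*Low activity.* Let $1\le A\le M-\sigma$. Within distance $\sigma$ of $A$, the function $f$ varies by at most $\sigma Y=o(1)$. By Lemma 4(b), both terms of $\mathcal E(A)$ equal $uAf(A)+o(uA)$. Hence $|\mathcal E(A)|\le o(u)\int_0^Mg_A\,dx$. By Eq. (S11), this range contributes $o(uM)=o(\sqrt u)$.

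*Interface.* Let $M-\sigma<A\le M+\sigma$. Since $p(A)\le A/N$, the central limit theorem gives $\Pr(B\le A-2\sqrt M)\ge c$ for an absolute constant $c>0$. So $g_A\ge c\sqrt M$ on $[A-\sqrt M,A]$. Integrating Eq. (S11) over $[M-2\sigma,M+\sigma]$ shows that the mean number of steps in this range is $O(\sigma/M)$. The second term of $\mathcal E$ therefore contributes $O(u\sigma)$.

In the first term, the points $x\in[M-2\sigma,V_2]$ contribute at most $2u\,\mu([M-2\sigma,V_2])=O(u\sigma)$, by Eq. (S11). For the other points we use the monotonicity of the rule and Lemma 4:

$$g_A(x)\le g_{M-\sigma}(x)\le e^{-\sqrt N}\quad(x<M-2\sigma),\qquad g_A(x)\le g_{b_1}(x)=O(\varepsilon_1M/\sigma)\quad(x>V_2).$$

These points contribute $O(\varepsilon_1Y)$. All three contributions of the interface are $o(\sqrt u)$. ∎

It remains to invert the Laplace transform. We claim that, for small $\delta$,

$$\limsup_{N\to\infty}\ \sup_{0\le x\le V_n^2/N}\left|\frac{F(x)}{F_{\rm bp}(x)}-1\right|\le C\delta^{-1/2}e^{-\pi^2/\delta}.\tag{S12}$$

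Consider any sequence $x_N\le V_n^2/N$. If it is bounded, the ratio tends to one. Indeed, for each fixed $A$, the law $\mathrm{Bin}(N,p(A))$ converges to the Poisson law with mean $A$.

If $x_N\to\infty$, put $F_N(t)=\sqrt{x_N}\,F(tx_N)$. By Lemma 5, its Laplace transform at $\xi>0$ is

$$\sqrt{x_N}\,\mathcal L(\xi/x_N)/\xi=[1+o(1)]\sqrt{2/\xi}\;[1+E_N(\xi)],$$

where $E_N$ is analytic and bounded by $Ce^{-\pi^2/\delta}$ in the sector of Eq. (S10). By Montel's theorem, $E_N$ converges along a subsequence to a function $E$ with the same bound. The limiting transform belongs to the continuous function

$$F_\infty(t)=\sqrt{\frac2{\pi t}}+\frac1{2\pi i}\int e^{\xi t}\sqrt{2/\xi}\;E(\xi)\,d\xi,$$

where the contour consists of the rays $\arg\xi=\pm(\pi/2+\delta)$. The last term has modulus at most $Ce^{-\pi^2/\delta}\sqrt{2/(\pi t\sin\delta)}$.

By the extended continuity theorem [19], convergence of the Laplace transforms implies $\int_0^tF_N\to\int_0^tF_\infty$ for all $t$. The $F_N$ are monotone, so $F_N(1)\to F_\infty(1)$. Together with $F_{\rm bp}(x_N)\sim\sqrt{2/(\pi x_N)}$, this proves Eq. (S12).

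Given $\eta\in(0,1)$, choose $\delta$ so that the right side of Eq. (S12) is at most $\eta/2$. For small $\eta$, this is possible with $\pi^2/\delta=\Lambda+O(\ln\Lambda)$. For large $N$, the staircase then satisfies Eq. (2) up to $X=V_n^2/N$, and $\ln X=[1+o(1)]\,n\delta$. Equation (S7) gives the lower bounds and completes the proof of Theorem 1. ∎

The staircase has an absorbing state at full activity, as does the compensation of Ref. [6] before its cutoff weight is imposed. This state can be removed by lowering $p$ slightly below one on $I_n$. Equation (2) involves only finitely many probabilities, which depend continuously on the rule, so it continues to hold.
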